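# A PINSKER THEOREM FOR COMPOUND AND EMPIRICAL BAYES ESTIMATION IN GAUSSIAN SHIFT EXPERIMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $n$ independent Gaussian shift experiments whose parameters are arbitrary points of a Sobolev ellipsoid of smoothness $s>0$ and radius $R$ in Hilbert space. The loss is squared error. We prove that the minimax modified regret in the set compound problem and the minimax empirical Bayes regret are both asymptotic to $\Gamma(s,R)\,n^{-2s/(2s+1)}$. The constant $\Gamma(s,R)$ is the value of an explicit variational problem over finitely supported priors. Given only an upper bound on $R$, one sequence of estimators attains it for all $s$ and $R$. Given also a positive lower bound on $s$, the estimators can be taken to be Bayes and admissible.

The constant changes character at $s=1/2$, the threshold for sample continuity of the isonormal process on the ellipsoid. If $s\le 1/2$ and $R$ is small, it equals Pinsker's constant. Thus $n$ arbitrary signals then cause, to first order, no more regret than $n$ copies of one unknown signal. If $s>1/2$, it exceeds Pinsker's constant for every $R$.

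# CHAPTER 0. INTRODUCTION

## 1. The component and the compound problem.

Let $H=\ell^2$, with norm $|\cdot|$. In the component problem one observes $X=\theta+Z$, where $Z$ has independent standard normal coordinates, and estimates $\theta$ under the loss $|t-\theta|^2$. The law of $X$ is $P_\theta$. For $s,R>0$ put
$$\|\theta\|_s^2=\sum_{j\ge1} j^{2s}\theta_j^2,\qquad \Theta(s,R)=\{\theta:\|\theta\|_s\le R\},\qquad \gamma=\frac{2s}{2s+1}.$$
For a prior $G$ with bounded support, let $P_G=\int P_\theta\,dG$, let $\tau_G$ be the posterior mean, and let $r(G)$ be its Bayes risk. The Bayes risk of a rule $\tau$ exceeds $r(G)$ by
$$I(G,\tau)=P_G|\tau-\tau_G|^2 .$$

In the set compound problem the observations $X_i\sim P_{\theta_i}$, $i\le n$, are independent, and $\underline\theta=(\theta_1,\dots,\theta_n)$ is fixed, with empirical distribution $G_n$. The *modified regret* of an estimator $\underline t$ is
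$$D_n(\underline t,\underline\theta)=\frac1n\sum_{i=1}^n E|t_i(X_1,\dots,X_n)-\theta_i|^2-r(G_n).$$
In the empirical Bayes problem the $\theta_i$ are iid with unknown law $G$, and the regret of $t$ is $E|t(X_1,\dots,X_n)-\theta_n|^2-r(G)$. Let $\mathcal D_n(s,R)$ and $\mathcal E_n(s,R)$ be the minimax values of these regrets, over $\Theta(s,R)^n$ and over all priors on $\Theta(s,R)$ respectively.

We now define their common asymptotic constant. Let $G=\sum_{a=1}^k w_a\delta_{u_a}$, with $w_a>0$ and $u_a\in\Theta(s,R)$. The $u_a$ need not be distinct. Let $\pi_a(X)$ be the posterior probability of the index $a$, and define the $k\times k$ matrices
$$F_{ab}=P_G[\pi_a\pi_b],\qquad W_{ab}=P_G\big[\pi_a\pi_b\,(1+\langle u_a-\tau_G,\,u_b-\tau_G\rangle)\big].$$
For positive semidefinite $S$, put $L(S)=S(\mathrm{Id}+FS)^{-1}$. Then
$$\Gamma(s,R)=\sup_{G,\,S(\cdot)}\int_0^\infty \operatorname{tr}\{W L(S(t))\}\,dt. \tag{0.1}$$
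The supremum is over all such $G$ and all measurable positive semidefinite $S(\cdot)$ satisfying
$$\int_0^\infty t^{2s}S_{aa}(t)\,dt\le R^2-\|u_a\|_s^2,\qquad a=1,\dots,k. \tag{0.2}$$

One may think of $k$ clusters. Each spends part of its Sobolev norm on a location $u_a$, which distinguishes it from the others. It spends the rest on a signal at frequencies of order $n^{1/(2s+1)}$. The matrix $F$ is the information about these signals, and $W$ is the loss caused by errors in them.

For $G=\delta_0$ we have $F=W=1$, and the supremum over $S$ is Pinsker's constant
$$\Gamma_0(s,R)=\{(2s+1)R^2\}^{1-\gamma}\Big(\frac{s}{s+1}\Big)^{\gamma}. \tag{0.3}$$
By Pinsker (1980), $\Gamma_0n^{-\gamma}$ is the asymptotic minimax risk for one signal observed $n$ times. It is therefore the asymptotic minimax regret when one knows that $\theta_1=\dots=\theta_n$.

## 2. Literature review and a summary.

Robbins (1951, 1956) introduced both problems and raised the question of rules that are admissible and have vanishing regret. Gilliland, Hannan and Huang (1976) gave such rules for two states, and Datta (1991b) for compact exponential families. Majumdar (1992) did so for every compact subset of a Hilbert space, using Bayes rules against hyperpriors of full support. That result gives no rate. A notable feature of it is that the parameter set need not be a GC set in the sense of Dudley (1967), so that the continuity hypothesis of Datta (1991a) may fail.

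For normal means of finite dimension, rates were obtained by Jiang and Zhang (2009) and by Saha and Guntuboyina (2020). For priors on a bounded interval, Polyanskiy and Wu (2021) and Chen and Wu (2026) show that the empirical Bayes regret has order $n^{-1}(\log n/\log\log n)^2$. Cannella et al. (2026) and Ignatiadis and Kankanala (2026) give rates for hierarchical Bayes rules on the line.

Exact constants are known for estimating a single signal (Pinsker 1980; Efromovich and Pinsker 1984; Zhang 2005), and for a fixed number of separately observed signals under a general quadratic loss (Matsuda 2022). In our problem the cluster labels are hidden, the number of clusters is unrestricted, and the target $\tau_G$ is nonlinear in $G$.

We prove the following.

* For all $s,R>0$, both $n^\gamma\mathcal D_n$ and $n^\gamma\mathcal E_n$ converge to $\Gamma(s,R)\in(0,\infty)$. Given $M$, one sequence of estimators attains this limit for all $s>0$ and $R\le M$ (Theorem 1.2).
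* $\Gamma=\Gamma_0$ for all small $R$ if $s\le1/2$, whereas $\Gamma>\Gamma_0$ for all $R$ if $s>1/2$ (Theorem 1.1). By Proposition 6.3 of Dudley (1967), the ellipsoid is a GC set exactly when $s>1/2$. So the condition that Majumdar showed to be irrelevant to convergence reappears in the constant.
* Given also $s_0>0$, admissible Bayes estimators attain the limit for all $s\ge s_0$ and $R\le M$ (Theorem 1.3).

The estimators are not designed for computation. The priors in Theorem 1.3 depend on $n$ and are not explicit. We have a closed form for $\Gamma$ only in the regime where it equals $\Gamma_0$.

The upper bound rests on the following observation. Apart from terms linear in the high frequency coordinates, the mixture density can be described to the required accuracy with far fewer than $n^{1/(2s+1)}$ bits. The same is true of the best linear filter for the remaining terms. A small part of the sample then suffices to select a description.

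Several tools are borrowed. Blockwise matrix shrinkage comes from Efron and Morris (1972), Efromovich and Pinsker (1984) and Matsuda (2022). Selection by description length follows Barron and Cover (1991), here with the score of Stein (1981) and Hyvärinen (2005). We also use Maurey's sampling argument (Pisier 1981) and the exchange argument of Greenshtein and Ritov (2009); see Han and Niles-Weed (2024) for developments of the latter. The lower bound perturbs a fixed prior, as in Polyanskiy and Wu (2021). Inequalities related to Lemma 1.3 appear in Chen and Wu (2026) and Jung and Gao (2026).

Chapter 1 studies the constant and derives the main result from two theorems. These are proved in Chapter 2 (upper bound) and Chapter 3 (lower bound).

## 3. Notational conventions.

We write $\mu=P_0$, and $\|\cdot\|_q$ for the norm of $L_q(\mu)$. The density of $P_\theta$ with respect to $\mu$ is $p_\theta=\exp(\langle\theta,x\rangle-|\theta|^2/2)$, and $p_\omega=\int p_\theta\,d\omega$. The set of probabilities on $\{|\theta|\le M\}$ is $\Omega_M$, and always $R\le M$. Positive constants $c,C$ may depend on $M$, $s$, and an auxiliary $\delta\in(0,1)$. The symbol $\preceq$ denotes the order on symmetric matrices. Finally $J=n^{1/(2s+1)}$, so that
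$$J/n=J^{-2s}=n^{-\gamma}.$$

# CHAPTER 1. THE COMPOUND ESTIMATION

## 1. The Gaussian shift component.

Let $H_\alpha$ be the orthonormal Hermite polynomials, so that $p_\theta=\sum_\alpha\theta^\alpha H_\alpha/\sqrt{\alpha!}$. Let $f^{(k)}$ be the component of degree $k$ of $f$. Let $\mathbb F$ be the Hilbert space with norm
$$\|f\|_*^2=\sum_k 8^k\|f^{(k)}\|_2^2,$$
and put $d(G,\omega)=\|p_G-p_\omega\|_*$. Since $\langle p_\theta,p_\eta\rangle_*=e^{8\langle\theta,\eta\rangle}$, the map $\theta\mapsto p_\theta$ is bounded and Lipschitz from bounded sets into $\mathbb F$.

Let $\mathcal Af=-\sum_k kf^{(k)}$ be the Ornstein–Uhlenbeck generator. Nelson's inequality states that $\|f\|_8^2\le\sum_k7^k\|f^{(k)}\|_2^2$ (Janson 1997, Chapter 5). It also holds for Hilbert valued $f$, because the semigroup is positive. Hence
$$\|f\|_8+\|\nabla f\|_8+\|\mathcal Af\|_8\le C\|f\|_*. \tag{1.1}$$
Note that $\nabla p_\omega=\tau_\omega p_\omega$, and $|\tau_\omega|\le M$ for $\omega\in\Omega_M$.

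**Lemma 1.1.** *Consider a fixed product of real powers of densities $p_{\omega_i}$ and of factors $\tau_{\omega_i}$ and $\mathcal Ap_{\omega_i}$, with $\omega_i\in\Omega_M$. It is bounded in each $L_q(\mu)$, $q<\infty$. As a map into $L_4(\mu)$ it is Lipschitz in each $\omega_i$ with respect to $d$.*

**Proof.** By Jensen's inequality, all positive and negative moments of $p_\omega$ are bounded on $\Omega_M$. So are the positive moments of $\mathcal Ap_\omega$, since $\mathcal Ap_\theta=(|\theta|^2-\langle\theta,x\rangle)p_\theta$. Hölder's inequality gives the first assertion.

Differentiate the product along the segment from $\omega$ to $\omega'$, and put $f=p_{\omega'}-p_\omega$. Each term is $f$, $\nabla f$ or $\mathcal Af$ times a function bounded in $L_8$. Apply (1.1). //

By this continuity, the Gaussian Poincaré inequality and integration by parts, as used below, need only be checked for priors on finitely many coordinates. Define
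$$\mathcal Q_\omega(f)=\int\frac{|\nabla f-\tau_\omega f|^2}{p_\omega}\,d\mu=P_\omega|\nabla(f/p_\omega)|^2 .$$

**Lemma 1.2.** *Let $G,G',\omega,\omega'\in\Omega_M$.*

(a) $\int f^2/p_\omega\,d\mu+\mathcal Q_\omega(f)\le C\|f\|_*^2$, *and* $|\mathcal Q_\omega(f)-\mathcal Q_{\omega'}(f)|\le Cd(\omega,\omega')\|f\|_*^2$.

(b) $|I(G,\tau_\omega)-\mathcal Q_{\omega'}(p_\omega-p_G)|\le C\{d(G,\omega')+d(\omega,\omega')\}\,d(G,\omega)^2$.

(c) *If $|\tau|\le M$, then* $|I(G,\tau)^{1/2}-I(G',\tau)^{1/2}|\le Cd(G,G')$.

**Proof.** We have $\mathcal Q_\omega(f)=\|p_\omega^{-1/2}(\nabla f-\tau_\omega f)\|_2^2$ and $I(G,\tau)=\|p_G^{1/2}\tau-p_G^{1/2}\tau_G\|_2^2$. For $f=p_\omega-p_G$,
$$\tau_\omega-\tau_G=(\nabla f-\tau_Gf)/p_\omega, \tag{1.2}$$
so that $I(G,\tau_\omega)=\|p_G^{1/2}p_\omega^{-1}(\nabla f-\tau_Gf)\|_2^2$. Apply Lemma 1.1 to the coefficients in these expressions, and (1.1) to $f$ and $\nabla f$. //

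**Lemma 1.3.** (a) *If $\|f^{(k)}\|_2^2\le A^{k+1}/k!$ for all $k$, then $\|f\|_*\le C_{A,\delta}\|f\|_1^{1-\delta}$.*

(b) *For $G,\omega\in\Omega_M$, we have $d(G,\omega)^2\le C\,I(G,\tau_\omega)^{1-\delta}$.*

**Proof.** (a) Hölder's inequality gives
$$\|f\|_*^2\le\|f\|_2^{2(1-\delta)}\Big(\sum_k8^{k/\delta}\|f^{(k)}\|_2^2\Big)^\delta\le C\|f\|_2^{2(1-\delta)}.$$
Also $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}\le C\|f\|_1^{1/3}\|f\|_*^{2/3}$. Therefore $\|f\|_*^{1+2\delta}\le C\|f\|_1^{1-\delta}$, and $\delta$ is arbitrary.

(b) Let $v=\log(p_\omega/p_G)$ and $\bar v=\int v\,d\mu$. Jensen's inequality gives $|\bar v|\le M^2/2$. We have
$$|p_\omega-e^{\bar v}p_G|\le(p_\omega+e^{\bar v}p_G)|v-\bar v|,\qquad |1-e^{\bar v}|\le\|p_\omega-e^{\bar v}p_G\|_1 .$$
By the Cauchy–Schwarz and Poincaré inequalities,
$$\|p_\omega-p_G\|_1^2\le C\|v-\bar v\|_2^2\le C\|\tau_\omega-\tau_G\|_2^2 .$$
The function $\tau_\omega-\tau_G$ is bounded, and $1/p_G$ has bounded moments. So Hölder's inequality bounds the last term by $CI(G,\tau_\omega)^{1-\delta}$. Apply (a) to $p_\omega-p_G$. //

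Put $[\alpha]=\prod_j(2j)^{\alpha_j}$. For $T\ge1$ let $\Pi_T$ be the projection on the span of $\{H_\alpha:[\alpha]\le T\}$.

**Lemma 1.4.** *The rank of $\Pi_T$ is at most $CT^{1+\delta}$. For $\theta\in\Theta(s,M)$,*
$$\|p_\theta-1\|_*^2\le C\|\theta\|_s^2,\qquad\|(\mathrm{Id}-\Pi_T)p_\theta\|_*^2\le CT^{-2s}\|\theta\|_s^2 .$$

**Proof.** The first claim follows from $\sum_\alpha[\alpha]^{-1-\delta}=\prod_j\{1-(2j)^{-1-\delta}\}^{-1}<\infty$. The others follow from
$$\sum_{\alpha\ne0}[\alpha]^{2s}8^{|\alpha|}\theta^{2\alpha}/\alpha!=\exp(8\cdot4^s\|\theta\|_s^2)-1. \qquad //$$

The next lemma explains the matrices in (0.1). Observe that $\nabla\pi_a=\pi_a(u_a-\tau_G)$, so that
$$W_{ab}=F_{ab}+P_G\langle\nabla\pi_a,\nabla\pi_b\rangle. \tag{1.3}$$

**Lemma 1.5.** *Let $G=\sum_aw_a\delta_{u_a}\in\Omega_M$, with all $u_a$ vanishing beyond coordinate $m$. Given vectors $\varphi_j\in\mathbb R^k$ for finitely many $j>m$, put*
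$$f_\varphi=\sum_jx_j\sum_aw_a\varphi_{ja}p_{u_a}.$$
*Then $\int f_\varphi^2/p_G\,d\mu=\sum_j\varphi_j^\top F\varphi_j$ and $\mathcal Q_G(f_\varphi)=\sum_j\varphi_j^\top W\varphi_j$.*

*Let $v_a\in H$ have coordinates $\varphi_{ja}$. If $\max_a|v_a|\le\epsilon\le M$, then*
$$\|f_\varphi\|_*\le C\epsilon,\qquad\Big\|\sum_aw_ap_{u_a+v_a}-p_G-f_\varphi\Big\|_*\le C\epsilon^2 .$$

**Proof.** We have $f_\varphi/p_G=\sum_jx_j\varphi_j^\top\pi$. Under $P_G$ the $x_j$, $j>m$, are independent standard normal variables, independent of the first $m$ coordinates. This and (1.3) give the two identities. For the bounds, use $\|p_u\langle v,x\rangle\|_*^2=8|v|^2e^{8|u|^2}$ and
$$\|p_{u+v}-p_u-p_u\langle v,x\rangle\|_*^2=e^{8|u|^2}(e^{8|v|^2}-1-8|v|^2). \qquad //$$

## 2. The modified regret of an equivariant estimator.

A permutation equivariant estimator has the form $t_i=T(X_{-i})(X_i)$. Here $X_{-i}$ is the sample with $X_i$ deleted, and $T$ is a symmetric map from samples to component rules.

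**Lemma 1.6.** *Let $n\ge3$. Suppose that the $\theta_i$ and the values of all rules $T(X_{-i})$ have norm at most $M$. Put $\Delta=\max_iE\,I(G_n,T(X_{-i}))$. Then*
$$|D_n(\underline t,\underline\theta)-\Delta|\le C\sqrt{\Delta/n}.$$

**Proof.** We first show that the laws of $X_{-i}$ and $X_{-i'}$, restricted to symmetric events, are at Hellinger distance at most $Cn^{-1/2}$. The two samples share $N=n-2$ parameters $\eta_1,\dots,\eta_N$, and each has one more, say $a$ and $b$ respectively. Relative to $\mu(dx_0)\prod_lP_{\eta_l}(dx_l)$, consider the density
$$s_a=\frac1N\sum_{l=1}^Np_{\eta_l}(x_0)\frac{p_a(x_l)}{p_{\eta_l}(x_l)} .$$
It is an average of permutations of the law of the first sample, so it agrees with that law on symmetric events. Define $s_b$ likewise.

Each summand has bounded moments of all real orders, so Jensen's inequality gives $Es_a^{-2}\le C$. Given $x_0$, the summands of $s_a-s_b$ are independent and centered. Thus $E(s_a-s_b)^4\le CN^{-2}$. The squared Hellinger distance is at most $E\{(s_a-s_b)^2/s_a\}\le C/N$.

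Now put $e_i(\tau)=P_{\theta_i}(|\tau-\theta_i|^2-|\tau_{G_n}-\theta_i|^2)$. Then
$$D_n=\frac1n\sum_iE\,e_i(T(X_{-i})),\qquad\frac1n\sum_ie_i(\tau)=I(G_n,\tau).$$
By Cauchy–Schwarz, $e_i(\tau)^2\le16M^2\int p_{\theta_i}^2/p_{G_n}\,d\mu\cdot I(G_n,\tau)\le CI(G_n,\tau)$.

For laws $P,P'$ at Hellinger distance $h$, we have $|Pe-P'e|\le h(2Pe^2+2P'e^2)^{1/2}$. Let $i_0$ attain the maximum defining $\Delta$. Replacing $X_{-i}$ by $X_{-i_0}$ changes each term $E\,e_i(T(X_{-i}))$ by at most $C\sqrt{\Delta/n}$. After this replacement the average of the terms is $\Delta$. //

*Remark 1.1 (The equivariant envelope).* Projection on the ball of radius $M$ reduces risk. So the lemma gives $D_n\ge-C/n$ for every equivariant estimator. The least risk of equivariant estimators at $\underline\theta$ is therefore within $C/n$ of $r(G_n)$. All our asymptotic statements about $D_n$ hold equally against that envelope. //

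## 3. The constant.

The matrix $L(S)$ is the posterior covariance of $\varphi\sim N(0,S)$ given $F\varphi+F^{1/2}z$, with $z$ standard normal. The posterior mean is $L(S)$ times the observation. Hence $0\preceq L(S)\preceq S$, and for every matrix $B$,
$$L(S)\preceq(\mathrm{Id}-BF)S(\mathrm{Id}-BF)^\top+BFB^\top,\quad\text{with equality at }B=L(S). \tag{1.4}$$
It follows that $S\mapsto\operatorname{tr}WL(S)$ is concave and increasing, and vanishes at $0$.

Let $\nu>0$ be defined by
$$\nu^{1/\gamma}=\frac{s}{(s+1)(2s+1)R^2}.$$
Direct integration gives
$$\Gamma_0=(2s+1)\nu R^2=\nu R^2+\int_0^\infty(1-\sqrt\nu\,t^s)_+^2\,dt. \tag{1.5}$$
It also shows that $S(t)=(\nu^{-1/2}t^{-s}-1)_+$ satisfies $\int t^{2s}S=R^2$ and $\int S/(1+S)=\Gamma_0$.

**Proposition 1.1.** *For $R\le M$,*
$$\frac{\Gamma(s,R)}{\Gamma_0(s,R)}\le1+\frac1{2s+1}\sup_{0\le\sigma\le R}\Big(C\sigma^{1/s}-\frac{\sigma^2}{R^2}\Big).$$

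**Proof.** Fix $G$ and $S(\cdot)$ satisfying (0.2), and put $\sigma^2=\sum_aw_a\|u_a\|_s^2$. Give $\mathbb R^k$ the inner product $\sum_aw_a\psi_a\psi'_a$. Choose an orthonormal basis that diagonalizes the quadratic form $F$, with eigenvalues $\lambda_0,\dots,\lambda_{k-1}$. Since $\sum_a\pi_a=1$, we may take the basis vector of index $0$ to be constant.

In this basis $\lambda_0=W_{00}=1$, and $W_{0i}=0$ for $i\ge1$. Averaging (0.2) gives
$$\int_0^\infty t^{2s}\operatorname{tr}S(t)\,dt\le R^2-\sigma^2. \tag{1.6}$$
If $\sigma=0$, then $F$ and $W$ vanish outside the $00$ entry, and the argument below applies with $\mathcal K(t)$ empty. Suppose $\sigma>0$.

For a unit vector $\psi$ orthogonal to the constants, put $f^\psi=\sum_aw_a\psi_ap_{u_a}$. Then
$$\psi^\top F\psi=\int(f^\psi)^2/p_G\,d\mu\ge\|f^\psi\|_1^2,\qquad\psi^\top W\psi=\psi^\top F\psi+\mathcal Q_G(f^\psi)\le C\|f^\psi\|_*^2 .$$
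The component of $f^\psi$ of degree $0$ vanishes. That of degree $l\ge1$ has squared norm at most $\sigma^2M^{2l-2}/l!$. Lemma 1.3(a), applied to $f^\psi/\sigma$, yields
$$\psi^\top W\psi\le C_1\sigma^2(\psi^\top F\psi/\sigma^2)^{1-\delta}. \tag{1.7}$$

By Bessel's inequality and Lemma 1.4, $\sum_{i\ge1}\lambda_i\le C_2\sigma^2$. In the same way, $F$ has trace at most $C\sigma^2T^{-2s}$ on the subspace where $\Pi_Tf^\psi=0$. This subspace has codimension at most $CT^{1+\delta}$. By interlacing, at most $CT^{1+\delta}+CT^{-2s}/y$ of the $\lambda_i$, $i\ge1$, exceed $\sigma^2y$. Taking $T=\max\{1,y^{-1/(2s+1)}\}$, we obtain
$$\#\{i\ge1:\lambda_i>\sigma^2y\}\le Cy^{-(1+\delta)/(2s+1)}\,1\{y<C_2\}. \tag{1.8}$$

Define $y(t)$ by $C_1\sigma^2y(t)^{1-\delta}=\nu t^{2s}$, and let $\mathcal K(t)=\{i\ge1:\lambda_i>\sigma^2y(t)\}$. In (1.4) take $B$ diagonal, with entry $(1-\sqrt\nu t^s)_+$ at $0$, entries $1/\lambda_i$ on $\mathcal K(t)$, and zeros elsewhere. By (1.7), $W$ has norm at most $\nu t^{2s}$ on the span of the indices $i\ge1$ outside $\mathcal K(t)$. Since $W_{0i}=0$ for $i\ge1$,
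$$\operatorname{tr}WL(S(t))\le\nu t^{2s}\operatorname{tr}S(t)+(1-\sqrt\nu t^s)_+^2+\sum_{i\in\mathcal K(t)}W_{ii}/\lambda_i .$$

By (1.7) and (1.8), the last sum is at most $Cy(t)^{-\delta-(1+\delta)/(2s+1)}1\{y(t)<C_2\}$. As $\delta\downarrow0$, the power of $t$ in this bound tends to $-\gamma>-1$. So for small $\delta$ the bound is integrable, and rescaling $t$ shows that its integral is $C(\sigma^2/\nu)^{1/(2s)}$. By (1.5) and (1.6), the integral in (0.1) is at most
$$\Gamma_0-\nu\sigma^2+C(\sigma^2/\nu)^{1/(2s)}.$$
Divide by $\Gamma_0=(2s+1)\nu R^2$, and use that $\nu^{1+1/(2s)}R^2$ depends only on $s$. //

**Proposition 1.2.** *Let $\lambda(a)=E\tanh^2(a^2+az)$, with $z$ standard normal. If $a_1,\dots,a_l>0$ and $b=\sum_jj^{2s}a_j^2<R^2$, then*
$$\frac{\Gamma(s,R)}{\Gamma_0(s,R)}\ge\Big(1-\frac b{R^2}\Big)^{1-\gamma}\prod_{j=1}^l\{1+\lambda(a_j)^{1/(2s)}\}^{\gamma}.$$

**Proof.** Let $G$ be the law of $(a_1\varepsilon_1,\dots,a_l\varepsilon_l,0,\dots)$, with independent fair signs. For $A\subset\{1,\dots,l\}$, the character $\prod_{j\in A}\varepsilon_j$ has posterior mean $\prod_{j\in A}\tanh(a_jX_j)$. These posterior means are orthogonal. So the characters diagonalize $F$, with eigenvalues $\lambda_A=\prod_{j\in A}\lambda(a_j)$.

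Take $S(t)$ diagonal in this basis, with entries $S_A(t)$ satisfying $\int t^{2s}S_A=b_A$. Characters have modulus one, so (0.2) reads $\sum_Ab_A\le R^2-b$. Since $W\succeq F$, the value in (0.1) is at least $\sum_A\int\lambda_AS_A/(1+\lambda_AS_A)$.

By the scalar calculation following (1.5), this sum can be made equal to $\Gamma_0(s,1)\sum_A(\lambda_Ab_A)^{1-\gamma}$. Choose $b_A$ proportional to $\lambda_A^{1/(2s)}$, with sum $R^2-b$. //

**Theorem 1.1.** *For all $s,R>0$ we have $\Gamma_0\le\Gamma<\infty$. Moreover:*

(a) *If $s\le1/2$, there is $R_0(s)>0$ such that $\Gamma=\Gamma_0$ for all $R\le R_0(s)$.*

(b) *If $s>1/2$, then $\Gamma>\Gamma_0$ for every $R$. As $R\to0$, the quantity $\Gamma/\Gamma_0-1$ has exact order $R^{2/(2s-1)}$.*

(c) *For each $s$ there is $c_s>0$ such that $\Gamma/\Gamma_0\ge c_s\exp(c_sR^{2/(2s+1)})$ for all $R$.*

**Proof.** The choice $G=\delta_0$ and Proposition 1.1 give the first assertion.

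Take $M=1$ in that proposition. If $s\le1/2$ and $CR^{1/s}\le1$, then $C\sigma^{1/s}\le\sigma^2/R^2$ for all $\sigma\le R$. This proves (a). If $s>1/2$, the substitution $\sigma=yR^{2s/(2s-1)}$ bounds the supremum by $R^{2/(2s-1)}\sup_{y\ge0}(Cy^{1/s}-y^2)$, which is the upper bound in (b).

Next apply Proposition 1.2 with $l=1$. Since $\lambda(a)\sim a^2$ as $a\to0$,
$$\log(\Gamma/\Gamma_0)\ge ca^{1/s}-Ca^2/R^2$$
whenever $a$ and $a/R$ are small. For $s>1/2$ and fixed $R$, the right side is positive for small $a$. The choice $a=yR^{2s/(2s-1)}$, with a small constant $y$, gives the lower bound as $R\to0$.

For (c), take $a_j=1$ and $l=\lfloor(R^2/2)^{1/(2s+1)}\rfloor$, so that $b\le R^2/2$. //

## 4. Asymptotic minimaxity.

**Theorem 1.2 (Main Result).** *For all $s,R>0$,*
$$\lim_{n\to\infty}n^\gamma\mathcal D_n(s,R)=\lim_{n\to\infty}n^\gamma\mathcal E_n(s,R)=\Gamma(s,R).$$
*For each $M$ there is one sequence of equivariant compound estimators $\underline t$, with values of norm at most $M$, such that for all $s>0$ and $R\le M$,*
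$$\sup_{\underline\theta\in\Theta(s,R)^n}D_n(\underline t,\underline\theta)=\{\Gamma(s,R)+o(1)\}\,n^{-\gamma}.$$
*Their last coordinates attain the same constant in the empirical Bayes problem.*

**Proof.** Take $T_n$ from Theorem 2.1 below, and put $t_i=T_{n-1}(X_{-i})(X_i)$. Deleting one parameter moves $G_n$ by $O(1/n)$ in $d$. By Theorem 2.1 and Lemma 1.2(c), the quantity $\Delta$ of Lemma 1.6 is at most $(\Gamma+o(1))n^{-\gamma}$, uniformly in $\underline\theta$. Since $\gamma<1$, that lemma gives the same bound for $D_n$.

Averaging a compound estimator over permutations makes it equivariant, and does not increase its maximal regret. The last coordinate of an equivariant estimator has empirical Bayes regret
$$\int D_n(\underline t,\underline\theta)\,dG^n+E\,r(G_n)-r(G)\le\sup_{\underline\theta}D_n(\underline t,\underline\theta),$$
because $r$ is concave. Thus $\mathcal E_n\le\mathcal D_n$. Theorem 3.1 below gives $\liminf n^\gamma\mathcal E_n\ge\Gamma$. //

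## 5. Admissibility.

**Theorem 1.3.** *Fix $s_0,M>0$ and let $\Theta_0=\Theta(s_0,M)$. There are priors on $\Theta_0^n$ whose Bayes compound estimators are admissible on $\Theta_0^n$ and have maximal regret $(\Gamma(s,R)+o(1))n^{-\gamma}$ on $\Theta(s,R)^n$, for all $s\ge s_0$ and $R\le M$. The analogous assertion holds for Bayes empirical Bayes estimators, with hyperpriors on the probabilities on $\Theta_0$.*

**Proof.** We use the classical least favorable prior argument. In either problem the parameter $\xi$ ranges over a compact set. The risk $\rho(t',\xi)$ of any estimator $t'$ bounded by $M$ is continuous in $\xi$. Let $t$ be the estimator of Theorem 1.2, and for a prior $\Lambda$ put
$$g(\Lambda)=\inf_{t'}\int\{\rho(t',\xi)-\rho(t,\xi)\}\,d\Lambda(\xi)\le0.$$
The infimum may be restricted to estimators bounded by $M$. So $g$ is upper semicontinuous and has a maximizer $\Lambda_*$.

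Fix $\xi$, and let $t_\epsilon$ be the posterior mean under $\Lambda_\epsilon=(1-\epsilon)\Lambda_*+\epsilon\delta_\xi$. Then
$$g(\Lambda_*)\ge g(\Lambda_\epsilon)\ge(1-\epsilon)g(\Lambda_*)+\epsilon\{\rho(t_\epsilon,\xi)-\rho(t,\xi)\}.$$
Hence $\rho(t_\epsilon,\xi)\le\rho(t,\xi)$. As $\epsilon\downarrow0$, $t_\epsilon$ converges boundedly to the Bayes estimator $t_0$ against $\Lambda_*$. Thus $t_0$ has risk no larger than that of $t$ at every $\xi$.

The sampling laws are mutually absolutely continuous, so $t_0$ is the unique Bayes estimator up to null sets. It is therefore admissible, as in Section 5 of Chapter 1 of Majumdar (1992). //

# CHAPTER 2. SHARP ESTIMATION OF THE COMPONENT BAYES RULE

This chapter proves the following theorem.

**Theorem 2.1.** *For each $M$ there are symmetric maps $T_n$, from samples of size $n$ to component rules bounded by $M$, such that for all $s>0$ and $R\le M$,*
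$$\sup_{\underline\theta\in\Theta(s,R)^n}E\,I(G_n,T_n(X_1,\dots,X_n))\le\{\Gamma(s,R)+o(1)\}\,n^{-\gamma}.$$

We construct a countable family of estimators. Proposition 2.1 shows that a member with a short description attains the constant. Proposition 2.2 selects among the members at negligible cost.

## 1. The candidates.

A *description* $\kappa$ consists of the following finite data. Every vector in it is rational, has norm at most $M$, and vanishes beyond coordinate $m$.

1. Integers $1\le m=j_0<j_1<\dots<j_N$, and a rational $\eta\in(0,1)$. The $b$th *block* is $\{j:j_{b-1}<j\le j_b\}$.
2. The uniform distribution $\tilde\omega$ on a list of vectors.
3. A rational linear combination $g$ of Hermite polynomials and densities $p_u$.
4. For each block, a rational linear combination $K_b(x,x')$ of products $p_u(x)p_{u'}(x')$.

Fix a prefix-free binary encoding in which an integer $z$ takes $O(\log(2+|z|))$ bits and a list takes a bounded multiple of the total length of its entries. A vector is listed up to its last nonzero coordinate. A multi-index is given as a list of coordinates with repetition. Write $|\kappa|$ for the length of $\kappa$, so that $\sum_\kappa e^{-|\kappa|}\le1$.

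For $\mathbb F$-valued functions $\Phi=(\Phi_b)$ of the first $m$ coordinates, whose values also depend only on those coordinates, define the random function
$$U(\Phi)=\sum_b\sum_{j\text{ in block }b}x_j\,\frac1n\sum_{i=1}^nX_{ij}\Phi_b(X_i).$$
The description $\kappa$ determines the density estimate
$$\hat f=g+U(\tilde\Phi),\qquad\tilde\Phi_b(x)=K_b(x,\cdot)/p_{\tilde\omega}(x).$$
Consider the densities $p_\omega$ for which $\omega\in\Omega_M$ is carried by the first $j_N$ coordinates and $d(\omega,\tilde\omega)\le\eta$. They form a nonempty compact convex set. Let $p_{\omega_\kappa}$ be the projection of $\hat f$ on this set in the Hilbert norm
$$\|f\|_\kappa^2=\mathcal Q_{\tilde\omega}(f)+\sqrt\eta\,\|f\|_*^2 .$$
The projection is continuous in $\hat f$, hence measurable. Neither $s$ nor $R$ enters the construction.

**Proposition 2.1.** *Fix $s>0$ and $R\le M$. There is $c>0$ such that, for large $n$ and every $\underline\theta\in\Theta(s,R)^n$, some description $\kappa$ satisfies*
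$$|\kappa|\le J^{1-c},\qquad E\,I(G_n,\tau_{\omega_\kappa})\le\{\Gamma(s,R)+o(1)\}J^{-2s}.$$
*The term $o(1)$ is uniform in $\underline\theta$.*

**Proof.** For $\beta\in(0,1/2)$ put
$$m=\lceil J^{1-\beta}\rceil,\qquad Y=J^{(2s+2)\beta},\qquad\eta=1/\lceil Y^8\rceil .$$
Fix $\beta$ so small that $m^{-s}=o(\eta)$ and $(Y/\eta)^{2+1/s}=O(J^{1/2})$. Let $j_b=\lfloor(1+1/\log n)j_{b-1}\rfloor$, and stop when $j_N\ge J^{1+\beta}$. There are $O(\log^2n)$ blocks, and their sizes $d_b$ are at least $m/(2\log n)$.

Let $u_a$ be $\theta_a$ truncated after coordinate $m$, and put $G_0=n^{-1}\sum_{a=1}^n\delta_{u_a}$. Let $\pi,F,W$ correspond to this prior, with $k=n$ and $w_a=1/n$. Let $G'$ be the empirical distribution of the $\theta_a$ truncated after coordinate $j_N$. For $m<j\le j_N$, put $\varphi_j=(\theta_{aj})_{a\le n}$. The Lipschitz property of $\theta\mapsto p_\theta$ and Lemma 1.5 give
$$d(G_n,G')=o(J^{-s}),\qquad d(G',G_0)\le Cm^{-s},\qquad\|p_{G'}-p_{G_0}-f_\varphi\|_*\le Cm^{-2s}=o(J^{-s}). \tag{2.1}$$

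*Step 1: the ideal filter.* Put
$$S_b=\frac n{d_b}\sum_{j\text{ in block }b}\varphi_j\varphi_j^\top,\qquad L_b=L(S_b),\qquad\xi_j=\frac1n\sum_iX_{ij}\pi(X_i),$$
and let $\hat\varphi_j=L_b\xi_j$ for $j$ in block $b$. For $j>m$, the variable $X_{ij}$ is independent of $\pi(X_i)$. Also $F_{aa'}=n^{-1}P_{u_{a'}}\pi_a$. Therefore
$$E\xi_j=F\varphi_j,\qquad\operatorname{Cov}\xi_j\preceq(1+R^2m^{-2s})F/n .$$
Let $e=f_{\hat\varphi}-f_\varphi$. Lemma 1.5 and the equality case of (1.4) yield
$$E\,\mathcal Q_{G_0}(e)\le(1+o(1))\sum_b\frac{d_b}n\operatorname{tr}WL_b .$$

Define $S(t)=(1+1/\log n)^{-2s}S_b$ for $j_{b-1}<Jt\le j_b$, and $S(t)=0$ elsewhere. Since $n=J^{2s+1}$,
$$\int t^{2s}S_{aa}(t)\,dt\le\sum_{j>m}j^{2s}\theta_{aj}^2\le R^2-\|u_a\|_s^2 .$$
Thus $(G_0,S)$ satisfies (0.2). Concavity gives $\operatorname{tr}WL_b\le(1+1/\log n)^{2s}\operatorname{tr}WL(S(t))$ on the $b$th interval. Hence
$$E\,\mathcal Q_{G_0}(e)\le\{\Gamma+o(1)\}J^{-2s}. \tag{2.2}$$

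In terms of $U$, we have $f_{\hat\varphi}=U(\Phi^0)$, where
$$\Phi_b^0(x)=\frac{K_b^0(x,\cdot)}{p_{G_0}(x)},\qquad K_b^0=n^{-2}\sum_{a,a'}(L_b)_{aa'}\,p_{u_a}\otimes p_{u_{a'}} .$$
Since $0\preceq L_b\preceq S_b$, for large $n$,
$$|(L_b)_{aa'}|\le\max_a(S_b)_{aa}\le nR^2m^{-2s}/d_b\le Y. \tag{2.3}$$

*Step 2: a short description.* We use Maurey's argument. If a random element of a Hilbert space has norm at most $A$, then some average of $l$ of its values is within $A/\sqrt l$ of its mean. Vectors and coefficients will be rounded toward zero to multiples of $n^{-5}$. This costs $O(\log n)$ bits per number and causes errors $O(n^{-2})$ in the norms below.

Put $\beta'=\min\{\beta/(8s),1/2\}$ and $T=J^{1-\beta'}$. By Lemma 1.4 there is an average $\bar p$ of $\lceil J^{\beta/2}\rceil$ of the densities $p_{u_a}$ such that
$$\|(\mathrm{Id}-\Pi_T)(\bar p-p_{G_0})\|_*^2\le CT^{-2s}J^{-\beta/2}\le CJ^{-2s-\beta/4}.$$
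Let $g$ be the rounded version of $\bar p+\Pi_T(p_{G_0}-\bar p)$. Then
$$\|g-p_{G_0}\|_*=o(J^{-s}). \tag{2.4}$$
Its length is $O\{(T^{1+\delta}+mJ^{\beta/2})\log n\}$. For small $\delta$, this is smaller than $J$ by a power of $J$.

Next sample $O(\eta^{-2})$ atoms from $G_0$ and truncate them after $O(\eta^{-1/s})$ coordinates. Truncation after coordinate $D$ changes $p_u$ by at most $CD^{-s}$ in $\mathbb F$. So we obtain $\tilde\omega$ with $d(\tilde\omega,G_0)\le\eta/2$. By (2.1), $d(\tilde\omega,G')\le\eta$.

Apply the same argument in $\mathbb F\otimes\mathbb F$, using (2.3). With $O((Y/\eta)^2)$ terms, truncated after $O((Y/\eta)^{1/s})$ coordinates, we obtain $K_b$ such that $\|K_b-K_b^0\|_{\mathbb F\otimes\mathbb F}\le\eta$. The measure $\tilde\omega$ and all the kernels together take $O(J^{1/2}\log^3n)$ bits. This defines $\kappa$, and $|\kappa|\le J^{1-c}$.

*Step 3: the effect of the approximations.* Suppose $P_{G_0}\|\Phi_b\|_*^2\le A^2$ for all $b$. The terms of $U(\Phi)$ for different $j$ are orthogonal in $\mathbb F$. Bounding the mean of each by Cauchy–Schwarz and its variance by independence gives
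$$E\|U(\Phi)\|_*^2\le8A^2\sum_{m<j\le j_N}\Big(\frac1n\sum_i\theta_{ij}^2+\frac{1+R^2}n\Big)\le CA^2YJ^{-2s}. \tag{2.5}$$

By (2.3) and Lemma 1.1, we may take $A=CY$ for $\Phi^0$. For $\tilde\Phi-\Phi^0$ we may take $A=CY\eta$. To see this, write
$$\tilde\Phi_b-\Phi_b^0=\frac{K_b-K_b^0}{p_{\tilde\omega}}+K_b^0\Big(\frac1{p_{\tilde\omega}}-\frac1{p_{G_0}}\Big).$$
Use the Hilbert valued Nelson inequality on the first term, and (2.3) with Lemma 1.1 on the second.

Write $\hat f-p_{G'}=e+e'$. By (2.1), (2.4), (2.5) and $\|f_\varphi\|_*\le Cm^{-s}$,
$$E\|e\|_*^2\le CY^3J^{-2s},\qquad E\|e'\|_*^2=o(J^{-2s}).$$
Lemma 1.2(a) gives $\|e\|_\kappa^2\le\mathcal Q_{G_0}(e)+C\sqrt\eta\|e\|_*^2$ and $\|e'\|_\kappa\le C\|e'\|_*$. Since $\sqrt\eta\,Y^3\to0$, (2.2) and Minkowski's inequality yield
$$E\|\hat f-p_{G'}\|_\kappa^2\le\{\Gamma+o(1)\}J^{-2s}.$$

The density $p_{G'}$ belongs to the convex set on which $\hat f$ is projected. By Lemma 1.2(b), once $\eta$ is small,
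$$I(G',\tau_{\omega_\kappa})\le\|p_{\omega_\kappa}-p_{G'}\|_\kappa^2\le\|\hat f-p_{G'}\|_\kappa^2 .$$
Finally replace $G'$ by $G_n$, using (2.1) and Lemma 1.2(c). //

## 2. Selection of a description.

**Proposition 2.2.** *Let $n_2=\lceil n/\log n\rceil$. Let $\{\omega_\kappa\}\subset\Omega_M$ be a given finite family indexed by descriptions. Observe $n_2$ independent vectors whose parameters have empirical distribution $G\in\Omega_M$. There is a selection $\hat\kappa$, not depending on $G$, such that*
$$E\,I(G,\tau_{\omega_{\hat\kappa}})\le(1+o(1))\min_\kappa\big\{I(G,\tau_{\omega_\kappa})+n^{-1+o(1)}(|\kappa|+1)\big\}.$$
*The terms $o(1)$ depend only on $n$ and $M$.*

**Proof.** Define the score
$$\ell_\omega=2\mathcal A\log p_\omega+|\tau_\omega|^2=2\mathcal Ap_\omega/p_\omega-|\tau_\omega|^2 .$$
Integration by parts gives $P_G\mathcal A\log p_\omega=-P_G\langle\tau_G,\tau_\omega\rangle$. Hence $P_G(\ell_\omega-\ell_G)=I(G,\tau_\omega)$.

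By Lemmas 1.1 and 1.3(b), $P_G(\ell_\omega-\ell_G)^2\le C\,I(G,\tau_\omega)^{1-\delta}$ for every $\delta$. So there are numbers $1\le v_n=n^{o(1)}$, depending only on $n$ and $M$, such that
$$P_G(\ell_\omega-\ell_G)^2\le v_n\{I(G,\tau_\omega)+n^{-2}\}\qquad\text{for all }G,\omega\in\Omega_M .$$

Under the prior $\omega$, the function $-\mathcal Ap_\omega/p_\omega$ is the posterior mean of $\langle\theta,Z\rangle$. Consequently $\ell_\omega$ has uniformly subgaussian tails under $P_\omega$. Let $\bar\ell_\omega$ be $\ell_\omega$ clipped at $\pm\log n$. Since $\int p_G^2/p_\omega\,d\mu\le C$, Cauchy–Schwarz gives $P_G|\bar\ell_\omega-\ell_\omega|=O(n^{-2})$. Clipping does not increase $|\ell_\omega-\ell_G|$.

Write $I_\kappa=I(G,\tau_{\omega_\kappa})$, and let $\hat I_\kappa$ be the sample average of $\bar\ell_{\omega_\kappa}-\bar\ell_G$. Put $z_\kappa=|\kappa|+\log n$ and $\operatorname{pen}(\kappa)=v_nz_\kappa\log^2n/n_2$. Apply Bernstein's inequality for independent summands, and a union bound. For large $n$, with probability at least $1-2/n$, every $\kappa$ satisfies
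$$|\hat I_\kappa-I_\kappa|\le\Big\{\frac{2v_n(I_\kappa+n^{-2})z_\kappa}{n_2}\Big\}^{1/2}+\frac{Cz_\kappa\log n}{n_2}\le\frac{I_\kappa}{\log n}+\operatorname{pen}(\kappa).$$

Let $\hat\kappa$ minimize $\hat I_\kappa+\operatorname{pen}(\kappa)$. This does not require knowing $G$, since the term $\bar\ell_G$ is common to all $\kappa$. On the event above,
$$(1-1/\log n)I_{\hat\kappa}\le\min_\kappa\{(1+1/\log n)I_\kappa+2\operatorname{pen}(\kappa)\}.$$
On its complement, use $I_{\hat\kappa}\le4M^2$. //

**Proof of Theorem 2.1.** Put the observations in uniformly random order. Use the first $n-n_2$ of them to compute $\omega_\kappa$ for all $|\kappa|\le n$. Use the last $n_2$ to select $\hat\kappa$.

Let $G^{(1)}$ and $G^{(2)}$ be the empirical distributions of the parameters in the two parts. The variance bound for sampling without replacement gives
$$E\,d(G^{(i)},G_n)^2\le C/n_2=o(n^{-\gamma}).$$
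By Lemma 1.2(c) and Minkowski's inequality, interchanging $G^{(1)}$, $G^{(2)}$ and $G_n$ changes $(E\,I)^{1/2}$ by $o(n^{-\gamma/2})$.

Condition on the ordering, and take $\kappa$ from Proposition 2.1 for the first part. Then condition also on the observations of that part, and apply Proposition 2.2. The additional term is at most $n^{-1+o(1)}J^{1-c}=o(n^{-\gamma})$. Thus
$$E\,I(G_n,\tau_{\omega_{\hat\kappa}})\le\{\Gamma+o(1)\}n^{-\gamma}.$$
Let $T_n$ be the average of $\tau_{\omega_{\hat\kappa}}$ over all orderings. It is symmetric and bounded by $M$. The bound persists because $I(G_n,\cdot)$ is convex. //

# CHAPTER 3. THE EMPIRICAL BAYES ESTIMATION

We use the matrix van Trees inequality (see Gill and Levit 1995) in the following form. Let $\varphi\sim N(0,\Sigma)$, with $\Sigma$ nonsingular. Suppose the data have a density that is smooth in $\varphi$, with bounded Fisher information $\mathcal I(\varphi)$. Then every bounded estimator satisfies
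$$E(\hat\varphi-\varphi)(\hat\varphi-\varphi)^\top\succeq\{E\,\mathcal I(\varphi)+\Sigma^{-1}\}^{-1}. \tag{3.1}$$

**Theorem 3.1.** *For all $s,R>0$, we have $\liminf_nn^\gamma\mathcal E_n(s,R)\ge\Gamma(s,R)$.*

**Proof.** *Step 1: the hyperprior.* Let $(G,S)$ satisfy (0.2), and let $V$ be its value in (0.1). At an arbitrarily small loss in $V$, we may assume the following:

* the $u_a$ have finitely many nonzero coordinates;
* the inequalities (0.2) are strict;
* $S$ is a positive definite step function on an interval $(t_0,t_1]$ with $t_0>0$, and vanishes elsewhere.

Indeed, first truncate and shrink the $u_a$ and shrink $S$. The matrices $F$ and $W$ vary continuously, so Fatou's lemma controls the loss, and (0.2) becomes strict. Then restrict $S$ to a long interval, average it over short subintervals, and add a small multiple of the identity. The last two operations do not decrease the value, by concavity and monotonicity. It now suffices to prove the lower bound $V$. Constants below may depend on $G$ and $S$.

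For $t_0J<j\le t_1J$, draw independent vectors $\varphi_j\sim N(0,S(j/J)/n)$. Let $v_a$ have coordinates $\varphi_{ja}$, and put
$$G_\varphi=\sum_aw_a\delta_{u_a+v_a}.$$
For large $n$ the $u_a$ and $v_a$ occupy disjoint coordinates.

The variable $\|v_a\|_s^2$ is a sum of $O(J)$ independent $\chi_1^2$ variables with coefficients $O(1/J)$. Its mean tends to $\int t^{2s}S_{aa}<R^2-\|u_a\|_s^2$. By Bernstein's inequality, the event $\mathcal G$ that $G_\varphi$ is carried by $\Theta(s,R)$ has probability at least $1-Ce^{-cJ}$. On $\mathcal G$ we have $\max_a|v_a|\le CJ^{-s}$.

*Step 2: the information.* Let $\psi=(\psi_j)$ be a direction in the parameter $\varphi$, and let $c_a\in H$ have coordinates $\psi_{ja}$. The derivative of $p_{G_\varphi}$ in this direction is
$$\dot p=\sum_aw_ap_{u_a}p_{v_a}\langle c_a,x-v_a\rangle .$$
By Cauchy–Schwarz, $\int\dot p^2/p_{G_\varphi}\,d\mu\le\sum_aw_a|c_a|^2\le|\psi|^2$ for all $\varphi$. At $\varphi=0$, the derivative is $f_\psi$.

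On $\mathcal G$, Hölder's inequality and Lemma 1.1 give
$$\|\dot p\,p_{G_\varphi}^{-1/2}-f_\psi\,p_G^{-1/2}\|_2\le CJ^{-s}|\psi| .$$
The constant does not depend on the number of coordinates, since $\langle c_a,x\rangle$ is normal with variance $|c_a|^2$. By Lemma 1.5, the mean information in one observation is bounded by the block diagonal matrix with blocks $F+\epsilon_n\mathrm{Id}$, where $\epsilon_n\to0$.

So (3.1) shows that every bounded $\hat\varphi$ based on at most $n$ observations satisfies
$$E\sum_j(\hat\varphi_j-\varphi_j)^\top W(\hat\varphi_j-\varphi_j)\ge\frac1n\sum_j\operatorname{tr}W\{F+\epsilon_n\mathrm{Id}+S(j/J)^{-1}\}^{-1}=\{V+o(1)\}\frac Jn. \tag{3.2}$$

*Step 3: reduction of the regret to (3.2).* Given an empirical Bayes estimator $t$, put $\hat\tau=t(X_1,\dots,X_{n-1},\cdot)$. Its regret at $G_\varphi$ is the expectation of $\hat I=I(G_\varphi,\hat\tau)$. Projecting on a ball, we may assume $|\hat\tau|\le R$.

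Let $\|\cdot\|_G$ be the norm of $L_2(P_G;H)$, and define the linear map
$$\mathcal T\varphi=(\nabla f_\varphi-\tau_Gf_\varphi)/p_G .$$
Lemma 1.5 gives $\|\mathcal T\varphi\|_G^2=\sum_j\varphi_j^\top W\varphi_j$. Together with (1.2) and Lemma 1.1, it also gives, on $\mathcal G$,
$$\|\tau_{G_\varphi}-\tau_G-\mathcal T\varphi\|_G\le CJ^{-2s}. \tag{3.3}$$

On $\mathcal G$, the function $p_G/p_{G_\varphi}-1$ has norm at most $CJ^{-s}$ in $L_4(P_{G_\varphi})$. Since $\hat\tau-\tau_{G_\varphi}$ is bounded, Hölder's and Young's inequalities give, for every $\epsilon>0$,
$$\|\hat\tau-\tau_{G_\varphi}\|_G^2\le\hat I+CJ^{-s}\hat I^{3/4}\le(1+\epsilon)\hat I+C_\epsilon J^{-4s}. \tag{3.4}$$

Let $\hat\varphi$ be the vector of least norm for which $\mathcal T\hat\varphi$ is the orthogonal projection of $\hat\tau-\tau_G$ on the range of $\mathcal T$. It is a bounded estimator, and $\|\mathcal T\hat\varphi\|_G\le2R$. By (3.3) and (3.4), on $\mathcal G$,
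$$\|\mathcal T(\hat\varphi-\varphi)\|_G^2\le\|\hat\tau-\tau_G-\mathcal T\varphi\|_G^2\le(1+2\epsilon)\hat I+C_\epsilon J^{-4s}.$$
The complement of $\mathcal G$ contributes at most $Ce^{-cJ/2}$ to the expectation of the left side, by Cauchy–Schwarz. Comparison with (3.2) gives
$$(1+2\epsilon)\,E[\hat I\,1_{\mathcal G}]\ge\{V+o(1)\}\,n^{-\gamma},$$
uniformly in $t$. The expectation $E[\hat I\,1_{\mathcal G}]$ is at most the maximal regret of $t$ over priors on $\Theta(s,R)$. Let $\epsilon\downarrow0$. //
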